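# The k-Step Property of Homotopy Beyond the Square-Root Bottleneck When the Solution Is Nonnegative

Claude

*Autonomous unpublished manuscript*

## Abstract

The Homotopy method for $\ell_1$ minimization has the *k-step solution property* if it reaches a solution with $k$ nonzeros in $k$ steps. For a $d\times n$ matrix with $d/n$ fixed below one, the coherence criterion of Donoho and Tsaig guarantees this only for $k=O(\sqrt d)$. We ask how far the unmodified algorithm can go when the solution is nonnegative and the matrix may be chosen.

For large $d$ and every $d<n\le c\,d^{4/3}$, a randomized construction gives a matrix for which the property holds for all nonnegative vectors with at most $c\,d^{2/3}$ nonzeros. For fixed $d/n<1/2$, the exponent $2/3$ is optimal among matrices with unit columns, polynomially small coherence, and a Gram matrix of norm $d^{o(1)}$ after subtraction of a small constant from its entries. We do not prove this upper bound for arbitrary matrices.

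For every $\eta>0$, an explicit infinite family reaches $k\ge n^{1-\eta}$, with $d/n$ bounded by a constant $\delta(\eta)<1$. For nonnegative vectors on a random support, suitable matrices have the property with high probability up to $k=c\,d/\sqrt{\log n}$, at every fixed ratio $d/n$. Gaussian matrices lose it beyond $d/(2\log n)$.

**Key Words and Phrases:** Homotopy. LASSO. LARS. Nonnegative Sparse Solutions. Mutual Coherence. Generalized Quadrangles. Spherical Codes.

## 1 Introduction

Let $A$ be a $d\times n$ matrix with $d<n$, and let $y=Ax_0$ with $x_0$ sparse. The Homotopy algorithm [10, 16] tracks the minimizer $x_\lambda$ of

$$(D_\lambda)\qquad \min_x\ \tfrac12\|y-Ax\|_2^2+\lambda\|x\|_1$$

as $\lambda$ decreases to zero. It ends at a solution of $Ax=y$ of least $\ell_1$ norm. Each step inserts or deletes one index of the active set, and tied indices count as separate steps. The shortest possible run to $x_0$ therefore has $\|x_0\|_0$ steps.

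### 1.1 The Role of Signs

Donoho and Tsaig [8] proved that this shortest run occurs for every $x_0$ with at most $(\mu^{-1}+1)/2$ nonzeros. Here the columns of $A$ have unit length, and the *coherence* $\mu$ is the largest absolute inner product between two of them. The Welch bound

$$\mu\ge\sqrt{\frac{n-d}{d(n-1)}}\tag{1.1}$$

confines their guarantee to $k=O(\sqrt d)$ when $d/n$ is fixed. For random columns and a typical signal, they observed a transition at $k\approx d/(2\log n)$.

The coefficient ensemble used most often in their experiments is uniform on $[0,1]$, so its signals are nonnegative. Neither threshold registers this fact: both the coherence and the law of the random matrix are unchanged when a column is negated. We therefore ask the following.

> *If the matrix is chosen with nonnegative signals in mind, up to what sparsity can Homotopy have the k-step solution property?*

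Throughout, the algorithm is the ordinary one. No sign constraint is added to $(D_\lambda)$.

### 1.2 Main Results

**Definition 1** *Let $k_+(A)$ be the largest $k$ such that, for every $x_0\ge0$ with $\|x_0\|_0\le k$, Homotopy applied to $(A,Ax_0)$ stops at $x_0$ after $\|x_0\|_0$ steps.*

We write $J$ for the all-ones matrix, $\mathbf 1$ for the all-ones vector, and $\|\cdot\|$ for the Euclidean or spectral norm.

#### 1.2.1 The Exponent 2/3

**Theorem 1** *There is an absolute constant $c>0$ such that, for all large $d$ and all $d<n\le c\,d^{4/3}$, some $d\times n$ matrix $A$ with unit columns satisfies*

$$k_+(A)\ge c\,d^{2/3}.$$

*Distinct columns of $A$ have inner product $0$ or $1/q$, where $q\asymp d^{1/3}$, and $\|A^TA-J/(q+1)\|=O(n/d+\log d)$.*

These matrices have the property up to sparsity of order $\mu^{-2}$, where the coherence criterion gives order $\mu^{-1}$. The construction is randomized and succeeds with probability tending to one.

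**Theorem 2** *Fix $\gamma>0$. Consider a sequence of $d\times n$ matrices with unit columns, with $d\to\infty$ and $n\ge(2+\gamma)d$. Suppose that the coherence is at most $\mu$, and that $\|A^TA-\nu J\|\le\kappa$ for some $\nu\in[0,\mu]$ and $\kappa\ge1$. If $\kappa^5\mu\log d\to0$, then for large $d$,*

$$k_+(A)\le C(\gamma)\,\kappa\,d^{2/3}.$$

For fixed $d/n<1/2$, the matrices of Theorem 1 meet these hypotheses with $\kappa=O(\log d)$. So $2/3$ is the exact exponent for the class with $\kappa=d^{o(1)}$ and polynomially small coherence.

#### 1.2.2 Explicit Matrices

With more rows, the exponent can be brought arbitrarily close to one.

**Theorem 3** *There are explicit infinite families of $d\times n$ matrices with unit columns such that*

1. *$d/n\to3/4$ and $k_+(A)\ge c\,n^{2/3}$;*
2. *$d/n\to11/12$ and $k_+(A)\ge c\,n^{4/5}$;*
3. *for any fixed integer $t\ge3$, $d/n\le1-2^{-t^2}$ and $k_+(A)\ge c(t)\,n^{1-2/t}$.*

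#### 1.2.3 Random Supports

**Corollary 1** *In each case below and for large $n$, some $d\times n$ matrix with unit columns has the following property. With probability at least $1-1/n$ over a uniformly random set $S$ of size $k$, Homotopy recovers every nonnegative vector with support $S$ in $k$ steps.*

1. *$d<n\le c\,d\sqrt{\log d}$ and $k\le c\,d/\sqrt{\log n}$, where $c>0$ is absolute.*
2. *$d=\lfloor\delta n\rfloor$ and $k\le n/(\log n)^{\eta}$, where $\eta>0$ is any fixed number and $\delta=\delta(\eta)<1$.*

### 1.3 An Illustration

The Tutte–Coxeter graph is cubic, with 30 vertices and girth 8. Its adjacency matrix $B$ has second eigenvalue 2, with multiplicity 9. Hence $(2I+J-B)/3$ is the Gram matrix of a $21\times30$ matrix $A$ with unit columns.

Any five vertices induce a forest of maximum degree at most three. Each component is a path, the star $K_{1,3}$, or that star with one edge subdivided, and all of these have spectral radius below 2. Lemma 1 below then gives $k_+(A)\ge5$. By (1.1), the coherence criterion cannot certify more than $k=4$ for any matrix of this size.

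### 1.4 Relation to Earlier Work

- *Uniform guarantees.* Coherence criteria for $k$-step recovery are due to Tropp [19] for Orthogonal Matching Pursuit and to Donoho and Tsaig [8] for Homotopy. Guarantees for nonnegative greedy algorithms [3, 15] also use absolute inner products. We know of no earlier uniform $k$-step guarantee beyond order $\sqrt d$ at fixed $d/n<1$.

- *Recovery without a step count.* Neighborly polytopes give recovery of all nonnegative vectors with about $d/2$ nonzeros by linear programming [7]. That result concerns the endpoint of the path. It does not prevent wrong indices from entering along the way.

- *Typical signals.* Wainwright [21] found the threshold $d/(2\log(n-k))$ for signed support recovery with Gaussian matrices; see also [9]. It applies to nonnegative signals as well. Candès and Plan [5] treat incoherent matrices and random signs, up to sparsity $cn/(\|A\|^2\log n)\le cd/\log n$. Corollary 1 exceeds these levels by an unbounded factor, for nonnegative signals and designed matrices.

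- *Monotone paths.* The condition that update directions be positive appears in the positive cone condition of Efron et al. [10]. It appears earlier, along with M-matrices, in parametric linear complementarity [6, 17]. Lemma 1 adapts this idea to singular Gram matrices.

- *Spherical codes.* Passing from second-eigenvalue multiplicity to a low-rank Gram matrix is standard in the theory of equiangular lines [12]. The code in Section 3 is due to Cameron, Goethals and Seidel [4]. The third-moment argument in Section 6 follows Balla's bound for spherical codes with slightly more than $2d$ points [1].

- *Proof techniques.* Section 3 combines Maurey's sampling argument [18] with the container idea of Kleitman and Winston [13]. It then passes to a random induced subgraph, as in [14]. The iteration in Section 4 is modeled on the spreading argument of Guruswami, Lee and Razborov [11].

### 1.5 Contents

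Section 2 reduces the $k$-step property to a bound on the spectral radius of induced subgraphs. Sections 3 and 4 establish that bound for the graphs behind Theorems 1 and 3. Section 5 proves Corollary 1, Section 6 proves Theorem 2, and Section 7 concludes.

## 2 The Homotopy Algorithm on Graph Matrices

Write $G=A^TA$, and let $c=G(x_0-x)$ be the vector of residual correlations. A vector $x$ solves $(D_\lambda)$ exactly when

$$\|c\|_\infty\le\lambda,\qquad c_i=\lambda\operatorname{sgn}(x_i)\ \text{ whenever }x_i\ne0.\tag{2.1}$$

Let $B$ be the adjacency matrix of a graph and let $\theta>0$. We call $A$ a *graph matrix* if

$$G=\mu(\theta I-B+J),\qquad \mu=\frac1{\theta+1}.\tag{2.2}$$

Its columns have unit length. Columns at adjacent vertices are orthogonal, and all other pairs have inner product $\mu$.

Suppose the graph is connected and $D$-regular on $n$ vertices, and $\theta$ is its second largest eigenvalue. The right side of (2.2) has eigenvalue $\mu(\theta-D+n)>0$ on $\mathbf 1$ and is positive semidefinite on $\mathbf 1^\perp$. So a graph matrix exists with $n-\operatorname{mult}(\theta)$ rows. Any subset of its columns is a graph matrix for the induced subgraph, with the same $\theta$.

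**Definition 2** *A vertex set $S$ is* subcritical *if the principal submatrix $B_S$ has spectral radius less than $\theta$.*

**Lemma 1** *Let $A$ be a graph matrix and let $x_0\ge0$ have subcritical support $S$. Then Homotopy selects only indices in $S$, never removes one, and stops at $x_0$ after $|S|$ steps.*

**Proof.** Put $M=\theta I-B$. For $T\subseteq S$, the matrix $M_T$ is positive definite, and $M_T^{-1}=\sum_{r\ge0}\theta^{-r-1}B_T^r$ is entrywise nonnegative. Hence $G_T$ is positive definite and

$$G_T^{-1}\mathbf 1=\frac{M_T^{-1}\mathbf 1}{\mu\,(1+\mathbf 1^TM_T^{-1}\mathbf 1)}>0.\tag{2.3}$$

We build a path inside $S$ and then verify (2.1). Start at $x=0$ and $\lambda_0=\max_{i\in S}(Gx_0)_i>0$, with the maximizing indices as the active set $T$. As $\lambda$ decreases, increase $x_T$ at rate $G_T^{-1}\mathbf 1$, which keeps $c_T=\lambda\mathbf 1$. Whenever $c_i$ reaches $\lambda$ for some $i\in S\setminus T$, add $i$ to $T$. By (2.3), active coefficients increase strictly, so $x\ge0$. By construction, $c_S\le\lambda\mathbf 1$.

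Fix $\lambda\in(0,\lambda_0]$ and put

$$h=x_0-x,\qquad \sigma=\mathbf 1^Th,\qquad \beta=\lambda/\mu-\sigma.$$

Since $c=\mu(Mh+\sigma\mathbf 1)$, we have $M_Sh_S\le\beta\mathbf 1$, with equality on $T$. If $\beta\le0$, applying $M_S^{-1}$ gives $h\le0$. As $G$ is entrywise nonnegative, this would give $c\le0$, contradicting $c_T=\lambda\mathbf 1$. Thus $\beta>0$.

On $S\setminus T$ we have $h=x_0>0$. On $T$,

$$M_Th_T=\beta\mathbf 1+B_{T,S\setminus T}\,h_{S\setminus T}\ge0.$$

Therefore $h\ge0$, and so $c\ge0$. For $j\notin S$,

$$c_j=\mu\big(\sigma-(Bh)_j\big)\le\mu\sigma=\lambda-\mu\beta<\lambda.$$

This proves (2.1).

All minimizers of $(D_\lambda)$ share the same $Ax$, hence the same $c$, and so are supported in $S$. Since $G_S$ is invertible, the minimizer is unique, and our path is the Homotopy path. At $\lambda=0$ we have $h\ge0$ and $G_Sh_S\le0$. Hence $h^TGh\le0$, which forces $h=0$. □

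Since no index is removed, the same conclusion holds for LARS.

## 3 Fast Solution with Generalized Quadrangles

For every prime power $q$ there is a generalized quadrangle of order $(q,q^2)$. We use only the following facts about its collinearity graph [2, 4].

- It has $v=(q+1)(q^3+1)$ vertices and is connected and regular of degree $q(q^2+1)$.
- Its other eigenvalues are $\theta=q-1$ and $-(q^2+1)$. The latter has multiplicity $r=q(q^2-q+1)$.

The graph matrix (2.2) thus has $\mu=1/q$ and rank $r+1\le q^3$. Put $\alpha=q^{-2}$ and

$$H=(1-\alpha)(I-B/\theta)+\alpha J.$$

Direct substitution gives $H\mathbf 1=0$, so $H$ is positive semidefinite of rank $r$. Its diagonal entries are $1$, and its other entries are $\alpha$ or $-1/q$.

The full graph does not suit our purpose, because each line of the quadrangle is a clique with spectral radius $q>\theta$. We show that the small sets which fail to be subcritical are few enough for a random set of vertices to contain none of them. Throughout this section $q$ is large and

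$$k=\lfloor q^2/48\rfloor.$$

### 3.1 Describing the Obstructions

**Lemma 2** *For each integer $s$ with $\sqrt q/3\le s\le k$ there is a family $\mathcal C_s$ of at most $2^s$ vertex sets, each of size at most $24s$, with the following property. If $|T|\le k$ and $T$ is not subcritical, then $|T\cap C|\ge s$ for some $s$ and some $C\in\mathcal C_s$.*

**Proof.** Let $x\ge0$ be a Perron vector of $B_T$, extended by zero and normalized so that $\mathbf 1^Tx=1$. Put $z=Bx/\theta$. Since $T$ is not subcritical, $z\ge x$ in every coordinate. Hence

$$Hx=(1-\alpha)(x-z)+\alpha\mathbf 1\le\alpha\mathbf 1,\qquad x^THx\le\alpha.\tag{3.1}$$

*Choosing a level.* Let $x_{(1)}\ge x_{(2)}\ge\cdots$ be the ordered entries of $x$, and put

$$\tau_i=\frac1{3k^{1/3}i^{2/3}}.$$

Since $\sum_{i\le k}\tau_i<1$, some $i\le k$ has $x_{(i)}\ge\tau_i$. Let $s$ be the largest such index, and write $\tau=\tau_s$. Then $\tau\ge1/(3k)\ge16\alpha$.

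At least $s$ vertices $j\in T$ have $z_j\ge x_j\ge\tau$. Since $\tau_{8s}=\tau/4$, maximality of $s$ shows that fewer than $8s$ vertices have $x_j\ge\tau/4$.

*Few vertices have large $z_j$.* Let $W=\{j: z_j\ge\tau/2,\ x_j<\tau/4\}$ and $w=|W|$. For $j\in W$, (3.1) gives

$$(Hx)_j\le-\tfrac34\cdot\tfrac\tau4+\tfrac\tau{16}=-\tfrac\tau8 .$$

The off-diagonal entries of $H$ are at most $\alpha$. By the Cauchy–Schwarz inequality for the form $H$,

$$\frac{w^2\tau^2}{64}\le(\mathbf 1_W^THx)^2\le(x^THx)(\mathbf 1_W^TH\mathbf 1_W)\le\alpha(w+\alpha w^2).$$

As $\alpha^2\le\tau^2/256$, it follows that

$$w\le\frac{256\,\alpha}{3\tau^2}=768\,\alpha k^{2/3}s^{4/3}\le768\,\alpha ks\le16s.$$

Consequently

$$|\{j:z_j\ge\tau/2\}|\le24s.\tag{3.2}$$

*A short description.* Put $p=\theta\tau$. Some vertex has $p\le\theta z_j=(Bx)_j\le1$, so

$$1\le\frac1p=\frac{3k^{1/3}s^{2/3}}{q-1}\le2q^{-1/3}s^{2/3}.\tag{3.3}$$

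In particular $s\ge\sqrt q/3$.

Draw $m=\lceil160\,p^{-1}\log q\rceil$ vertices independently from the distribution $x$. The number $Z_j$ of draws adjacent to $j$ is binomial with parameters $m$ and $\theta z_j$. Define

$$C=\{j:Z_j\ge3mp/4\}.$$

By Chernoff's bounds, a vertex with $z_j\ge\tau$ is omitted from $C$ with probability at most $e^{-mp/32}$. A vertex with $z_j<\tau/2$ is included with probability at most $e^{-mp/24}$. Both bounds are at most $q^{-5}<1/v$, so some sample makes neither error at any vertex. For that sample $|C\cap T|\ge s$, and $|C|\le24s$ by (3.2).

The numbers $p$ and $m$ depend only on $q$ and $s$. Hence $C$ is determined by $s$ and the list of drawn vertices. Let $\mathcal C_s$ consist of all sets of size at most $24s$ that arise from a list of length $m$ in this way. By (3.3),

$$\log|\mathcal C_s|\le m\log v=O\big(s\,q^{-1/3}\log^2q\big),$$

which is at most $s\log2$ for large $q$. □

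### 3.2 Proof of Theorem 1

Let $U$ be a uniformly random set of $n\le q^4/300$ vertices. For $C\in\mathcal C_s$,

$$P(|U\cap C|\ge s)\le\binom{24s}{s}300^{-s}\le\Big(\frac{24e}{300}\Big)^s\le4^{-s}.$$

By Lemma 2, the probability that $U$ contains a set of size at most $k$ that is not subcritical is at most $\sum_{s\ge\sqrt q/3}2^{-s}$. This tends to zero. Lemma 1 now shows that, with probability tending to one, the columns indexed by $U$ form

$$\text{a }q^3\times n\text{ matrix with }k_+\ge\lfloor q^2/48\rfloor,\qquad n\le q^4/300.\tag{3.4}$$

Given $d$, take the largest power of two $q$ with $q^3\le d$, and add zero rows as needed. Since $q>d^{1/3}/2$, this gives the stated range of $n$ and the bound on $k_+$.

For the norm, observe that $G=(qH+J)/(q+1)$, so it suffices to bound $\|H_U\|$. The matrix $H$ has only one distinct nonzero eigenvalue. It is therefore the Gram matrix of unit vectors $u_j\in\mathbf R^r$ for which the average of $u_ju_j^T$ is $I/r$. The matrix Chernoff bound for sampling without replacement [20, Theorem 2.2] gives

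$$P\Big(\Big\|\sum_{j\in U}u_ju_j^T\Big\|\ge L\Big)\le r\Big(\frac{en}{rL}\Big)^L\qquad\text{for }L\ge n/r.$$

With $L=e^2n/r+2\log r$, the right side is at most $1/r$. Thus $\|H_U\|=O(n/d+\log d)$ with probability tending to one. □

## 4 Fast Solution with Explicit Matrices

In a sparse graph with strong expansion, small sets are already subcritical, and no random deletion is needed.

### 4.1 Small Sets in Expanders

**Lemma 3** *For every $K\ge1$ and integer $t\ge1$ there is $c\in(0,1)$ with the following property. Consider a connected $D$-regular graph on $n\le D^t$ vertices whose eigenvalues other than $\pm D$ have modulus at most $K\sqrt D$. Let $\theta>0$ be its second largest eigenvalue. Then every set of at most $cn/D$ vertices is subcritical.*

**Proof.** Below, $C$ denotes constants depending only on $K$. The eigenvalues $\pm D$, when present, are simple, and their unit eigenvectors have entries $\pm n^{-1/2}$. If $u$ is supported on at most $cn/D$ vertices, its squared component along each of them is at most $c\|u\|^2/D$. Hence

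$$\|Bu\|\le C\sqrt D\,\|u\|,\qquad\|(B-\theta I)u\|\le C\sqrt D\,\|u\|.\tag{4.1}$$

Suppose $|T_0|\le cn/D$ and $T_0$ is not subcritical. Take a unit vector $x\ge0$ supported in $T_0$ with $x^TBx\ge\theta$. Let $\pi_\xi$ be its squared norm in the eigenspace of the eigenvalue $\xi$. Then

$$\sum_{\xi\ne D}(\theta-\xi)\pi_\xi\le(D-\theta)\pi_D\le c,$$

and every term on the left is nonnegative. Treating $\xi=\pm D$ separately gives

$$\|(B-\theta I)x\|^2\le2K\sqrt D\,c+(2D)^2\cdot\frac{2c}D\le CcD.\tag{4.2}$$

Let $T_{\ell+1}$ consist of the vertices of $T_\ell$ that have at least $D/2$ neighbors in $T_\ell$. Applying (4.1) to $\mathbf 1_{T_\ell}$ gives $|T_{\ell+1}|\le C|T_\ell|/D$. Since $|T_0|\le cD^{t-1}$, the set $T_t$ is empty when $c$ is small.

Let $x^\ell$ be the restriction of $x$ to $T_\ell$, and put $e_\ell=\|(B-\theta I)x^\ell\|/\sqrt D$. Because $x^\ell\ge0$,

$$De_\ell^2\ge\sum_{j\notin T_\ell}(Bx^\ell)_j^2\ge\sum_{i\in T_\ell}x_i^2\,\#\{j\notin T_\ell:j\sim i\}\ge\frac D2\,\|x^\ell-x^{\ell+1}\|^2.$$

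Together with (4.1), this gives $e_{\ell+1}\le Ce_\ell$. By (4.2), $e_0\le C\sqrt c$. Since $x^t=0$,

$$1=\|x\|\le\sqrt2\sum_{\ell<t}e_\ell\le C(K,t)\sqrt c .$$

This is impossible for small $c$. □

### 4.2 Proof of Theorem 3

By Lemmas 1 and 3, any graph as in Lemma 3 yields a matrix with $d=n-\operatorname{mult}(\theta)$ and $k_+\ge\lfloor cn/D\rfloor$.

For parts 1 and 2, take the incidence graphs of the classical generalized quadrangles and hexagons of order $(q,q)$. They are connected and $(q+1)$-regular, with the following spectra [2, Section 6.5].

| | $n$ | Eigenvalues other than $\pm(q+1)$ | $\operatorname{mult}(\theta)$ |
|---|---|---|---|
| Quadrangle | $2(q^4-1)/(q-1)$ | $0,\ \pm\sqrt{2q}$ | $q(q+1)^2/2$ |
| Hexagon | $2(q^6-1)/(q-1)$ | $0,\ \pm\sqrt q,\ \pm\sqrt{3q}$ | $q(q+1)^2(q^2+q+1)/6$ |

The ratio $\operatorname{mult}(\theta)/n$ tends to $1/4$ and $1/12$, and $n/D$ has order $n^{2/3}$ and $n^{4/5}$, respectively.

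For part 3, let $q=2^m$ be large. Take the Cayley graph on the additive group $\mathbf F_q^t$ with generators

$$\big(ba,\ ba^2,\ ba^4,\ \dots,\ ba^{2^{t-1}}\big),\qquad a,b\in\mathbf F_q\setminus\{0\}.$$

The first two coordinates determine $a$ and $b$, so $n=q^t$ and $D=(q-1)^2$.

The characters correspond to polynomials $L(a)=\sum_{i<t}\ell_ia^{2^i}$, which are $\mathbf F_2$-linear maps on $\mathbf F_q$. If $L$ has a kernel of dimension $h$, its eigenvalue is

$$\sum_{a,b\ne0}(-1)^{\operatorname{Tr}(bL(a))}=(2^h-1)(q-1)-(q-2^h)=(2^h-2)q+1.$$

A nonzero $L$ has degree at most $2^{t-1}$, so $h\le t-1$. Thus the graph is connected and satisfies the eigenvalue bound of Lemma 3 with $K=2^t$.

For each $\mathbf F_2$-subspace $V\subset\mathbf F_q$ of dimension $t-1$, the polynomial $\prod_{u\in V}(a-u)$ has the above form, as do its nonzero multiples. There are at least $2^{(t-1)(m-t+1)}$ such subspaces. Therefore $\theta=(2^{t-1}-2)q+1$ and

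$$\operatorname{mult}(\theta)\ge(q-1)q^{t-1}2^{-(t-1)^2}\ge2^{-t^2}n.$$

Finally, $n/D\ge n^{1-2/t}$. □

**Remark.** In part 3 we have $\mu\asymp n^{-1/t}$. With $\nu=\mu(\theta-D+n)/n$, we also have $\|G-\nu J\|=O(1)$. For $t\ge7$, these matrices violate the conclusion of Theorem 2 while meeting every hypothesis except $n\ge(2+\gamma)d$. So that hypothesis cannot be relaxed to an arbitrary fixed ratio $n/d>1$.

## 5 Fast Solution with Random Supports

For a block-diagonal matrix, $(D_\lambda)$ separates into one problem per block. A uniform guarantee for small blocks therefore gives a guarantee for random supports.

**Proof of Corollary 1.** Suppose each block has at most $N$ columns, and either has orthonormal columns or satisfies $k_+\ge k_0$, where $k_0\ge2\log n$ is an integer. The $k$-step property holds whenever each block contains at most $k_0$ indices of $S$.

If $k\le nk_0/(e^2N)$, a given block contains at least $k_0$ such indices with probability at most

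$$\binom N{k_0}\Big(\frac kn\Big)^{k_0}\le\Big(\frac{eNk}{nk_0}\Big)^{k_0}\le e^{-k_0}\le n^{-2}.$$

A union bound over the blocks gives failure probability at most $1/n$.

For part 1, let $q$ be the least power of two with $k_0=\lfloor q^2/48\rfloor\ge2\log n$, so that $q\asymp\sqrt{\log n}$. Divide the columns as evenly as possible among $b=\lfloor d/q^3\rfloor$ blocks. For small $c$, each block has at most $N=\lceil n/b\rceil\le q^4/300$ columns, so (3.4) supplies the blocks. The admissible sparsity is

$$\frac{nk_0}{e^2N}\asymp bk_0\asymp\frac d{\sqrt{\log n}}.$$

For part 2, choose $t$ with $2/(t-2)<\eta$. Use the smallest blocks from Theorem 3(3) for which $k_0=\lfloor c(t)N^{1-2/t}\rfloor\ge2\log n$. Then $N\asymp(\log n)^{t/(t-2)}$, and the admissible sparsity has order $n/(\log n)^{2/(t-2)}$. Put the fewer than $N$ leftover columns in an identity block. The total number of rows is at most $(1-2^{-t^2})n+N$, so $\delta=1-2^{-t^2-1}$ suffices. □

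## 6 A Limit on the k-Step Property

We first show that the $k$-step property restricts the positive entries of the Gram matrix. We then compare two estimates of a third moment.

### 6.1 Correct Term Selection

**Lemma 4** *If $1\le|W|\le k_+(A)$ and $j\notin W$, then*

$$\min_{i\in W}G_{ij}\le\frac{\mathbf 1_W^TG\mathbf 1_W}{|W|^2}.$$

**Proof.** Let $x$ minimize $x^TGx$ over probability vectors supported in $W$. The optimality conditions give $(Gx)_i=x^TGx$ on the support of $x$.

Apply Homotopy to $Ax$. Its first index maximizes $|(Gx)_i|$, and by Definition 1 that index lies in the support of $x$. Hence

$$\min_{i\in W}G_{ij}\le(Gx)_j\le x^TGx.$$

Comparing $x$ with the uniform vector on $W$ finishes the proof. □

### 6.2 Proof of Theorem 2

Deleting columns preserves the norm and coherence bounds and cannot decrease $k_+$, as long as at least $k_+$ columns remain. We may therefore assume $\gamma\le1/2$ and $n=\lceil(2+\gamma)d\rceil\le3d$; note that $k_+\le d$, since active columns are independent. By (1.1), $\mu\ge(2d)^{-1/2}$, so $\kappa\le d^{1/10}$ for large $d$. Also $\nu\le\mu\to0$. Write $k=k_+(A)$. We may assume $k\ge d^{2/3}$, since otherwise there is nothing to prove.

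Put $E=G-\nu J-(1-\nu)I$. This matrix has zero diagonal and $\|E\|\le2\kappa$.

*Lower estimate.* The matrix $E/(1-\nu)$ has trace zero. It has the eigenvalue $-1$ with multiplicity at least $n-d-1$. At most one eigenvalue is smaller than $-1$, and that eigenvalue is $O(\kappa)$ in modulus.

The polynomial $\xi^3-3\xi$ equals $2$ at $\xi=-1$ and is at least $-2$ for $\xi\ge-1$. Summing it over the eigenvalues gives

$$\frac{\operatorname{tr}E^3}{(1-\nu)^3}\ge2(n-d-1)-2(d+1)-O(\kappa^3)\ge2\gamma d-o(d).\tag{6.1}$$

*Removing the large positive entries.* By Lemma 4, for $s\le k$ the $s$-th largest off-diagonal entry in any row of $E$ is at most $\kappa/s$. Let $a=\kappa/k$, and write $E=F+R$, where $F$ retains exactly the entries exceeding $a$.

Each row of $F$ has fewer than $k$ nonzeros, and its $s$-th largest entry is at most $\min(\mu,\kappa/s)$. Since $F$ is symmetric and nonnegative,

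$$\|F\|\le\kappa(1+\log n),\qquad\|F\|_{\mathrm F}^2=O(\kappa\mu n),$$

where $\|\cdot\|_{\mathrm F}$ is the Frobenius norm. Therefore

$$\begin{aligned}|\operatorname{tr}E^3-\operatorname{tr}R^3|&=|3\operatorname{tr}E^2F-3\operatorname{tr}EF^2+\operatorname{tr}F^3|\\&\le3\|E\|^2\sqrt n\,\|F\|_{\mathrm F}+\big(3\|E\|+\|F\|\big)\|F\|_{\mathrm F}^2\\&=O\big(\kappa^{5/2}\mu^{1/2}n+\kappa^2\mu\,n\log n\big)=o(d).\end{aligned}\tag{6.2}$$

*Upper estimate.* The matrix $N=aJ-R$ is symmetric and entrywise nonnegative. Thus

$$\operatorname{tr}R^3=a^3n^3-3a^2n\,\mathbf 1^TN\mathbf 1+3a\|N\mathbf 1\|^2-\operatorname{tr}N^3\le a^3n^3+3a\|N\mathbf 1\|^2.$$

We have $\|N\mathbf 1\|^2\le2a^2n^3+2\|R\|^2n$, and $a\|R\|^2=O(\kappa^3\log^2n/k)=o(1)$. Hence

$$\operatorname{tr}R^3\le7a^3n^3+o(d).\tag{6.3}$$

Combining (6.1)–(6.3) gives $7(\kappa n/k)^3\ge\gamma d$ for large $d$. Since $n\le3d$, we conclude that

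$$k\le3(7/\gamma)^{1/3}\,\kappa\,d^{2/3}.\qquad\square$$

## 7 Conclusions

For nonnegative signals, a suitable matrix lets ordinary Homotopy pass both familiar limits on the $k$-step property. At every fixed ratio $d/n$, the uniform range can be raised from order $\sqrt d$ to order $d^{2/3}$. The range for random supports can be raised from order $d/\log n$ to order $d/\sqrt{\log n}$. Both gains come from Lemma 1, which replaces the coherence condition by a bound on the spectral radius of the subgraph induced by the support.

Three questions remain open.

1. Does the bound $k_+(A)\le d^{2/3+o(1)}$ hold for every matrix with $n\ge(2+\gamma)d$? Theorem 2 assumes incoherence and a norm bound.
2. What is the best exponent for each $d/n\in[1/2,1)$? Theorem 3 shows that it tends to one as $d/n\to1$.
3. Can the random vertex set in Theorem 1 be replaced by an explicit one?
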